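# Knapsack problem with objective value gaps close to zero: a short proof of approximability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dolgui, Kovalyov and Quilliot considered the 0-1 knapsack problem with $n$ items and forbidden objective values. For the case where no forbidden value exceeds a polynomial $P_L$ in the input length, they obtained a fully polynomial time approximation scheme that needs $O(nP_L+n^2/\varepsilon)$ time and space. We give a short self-contained proof of this theorem. Either the optimum without gaps is small enough for exact dynamic programming, or it is so large that every good approximation of it lies above all gaps. A separate argument gives a slower scheme for polynomially many forbidden values in arbitrary positions.

**Keywords:** knapsack problem, forbidden objective values, dynamic programming, FPTAS.

## 1 Introduction

An instance of the problem K-Gaps consists of non-negative integer profits $a_j$ and weights $b_j$, $j=1,\dots,n$, a non-negative integer capacity $B$, and disjoint intervals of non-negative integers called *gaps*. Let $S$ be the union of the gaps, and let $g$ be its largest element ($g=0$ if there are no gaps).

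**Problem K-Gaps:**
$$\max F(x)=\sum_{j=1}^n a_jx_j,\quad\text{subject to}\quad G(x)=\sum_{j=1}^n b_jx_j\le B,\quad F(x)\notin S,\quad x\in\{0,1\}^n.$$

We call a 0-1 vector a *packing* if $G(x)\le B$. A packing is *feasible* if $F(x)\notin S$. Let $K$ be the maximum profit of a packing and $F^*$ the maximum profit of a feasible packing, so that $F^*\le K$. A *$\Delta$-approximation algorithm* returns a feasible packing of profit at least $\Delta F^*$ whenever a feasible packing exists. A *fully polynomial time approximation scheme* (FPTAS) achieves $\Delta=1-\varepsilon$, for any given $0<\varepsilon\le1$, in time polynomial in $1/\varepsilon$ and the binary input length $L$.

The problem is due to Dolgui, Kovalyov and Quilliot [3]. They showed that, unless $\mathcal P=\mathcal{NP}$, it has no polynomial time algorithm with a positive guarantee. Their main theorem [3, Theorem 1] gives an FPTAS with time and space $O(nP_L+n^2/\varepsilon)$ for the special case K-Left-Small-Gaps, in which $g\le P_L$ for a fixed polynomial $P_L\ge1$ in $L$. Time is counted in arithmetic operations.

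The proof in [3], the only one known to us, adapts the interval partitioning of Sahni [8]. Partial solutions are merged by one rule up to $g$ and by another rule above $g$, and the second rule changes from iteration to iteration. An optimal solution is then taken through a sequence of exchanges, each of which must both lose little profit and avoid the gaps.

Our proof needs neither the partitions nor the exchanges. We approximate $K$ instead of $F^*$. If $K>2g$, any packing of profit at least $K/2$ is automatically feasible. If $K=O(g)$, the exact dynamic program takes only $O(nP_L)$ time. It therefore suffices to run the textbook knapsack scheme and switch its scaling off when $K$ is small.

The tools are classical, and we prove what we need of them. They are the greedy bound, which goes back to Dantzig [2], and the profit scaling of Ibarra and Kim [4] in the form given by Lawler [7]; see also Kellerer, Pferschy and Pisinger [6]. Exact solution of instances with small profits already appears in [3, Section 3.1], where the cases are distinguished by comparing individual profits $a_j$ with $g$. Our simplification is to make a single comparison of $g$ with an estimate of $K$.

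The next section provides this estimate. Section 3 proves the theorem; Proposition 1 and Theorem 1 together form the whole proof. The last section contains a summary and two extensions.

## 2 A bound on the optimum without gaps

Deleting the items with $a_j=0$ or $b_j>B$ does not change the set of profits of packings, so assume that there are none. Number the items so that $b_1/a_1\le\dots\le b_n/a_n$. Let $s$ be the first index with $b_1+\dots+b_s>B$, or $s=n$ if there is no such index. Put $U=a_1+\dots+a_s$.

**Proposition 1** $K\le U\le 2K$.

**Proof.** If all items fit together, then $U=K$. Otherwise, each of the sets $\{1,\dots,s-1\}$ and $\{s\}$ fits, so $U\le2K$. With $\lambda=a_s/b_s$, the number $a_j-\lambda b_j$ is non-negative for $j\le s$ and non-positive for $j>s$. Hence every packing $x$ satisfies
$$F(x)\le\lambda B+\sum_{j=1}^n(a_j-\lambda b_j)x_j\le\lambda B+\sum_{j=1}^s(a_j-\lambda b_j)\le U.\qquad\square$$

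## 3 Problem with gaps close to zero

### 3.1 An FPTAS by profit scaling

We may assume $\varepsilon\le1/2$, since a larger value can be replaced by $1/2$.

**Algorithm $R_\varepsilon$**

**Step 1** (Scaling) Compute $U$. Set $\delta=1$ if $U\le4g$, and $\delta=\varepsilon U/(2n)$ otherwise. Put $p_j=\lfloor a_j/\delta\rfloor$ and $p(x)=\sum_j p_jx_j$.

**Step 2** (Dynamic programming) For each value $q\le U/\delta$ taken by $p$, find a lightest 0-1 vector $x^{(q)}$ with $p(x^{(q)})=q$. To do so, tabulate the least weight $W_j(q)$ of a subset of $\{1,\dots,j\}$ with scaled profit $q$:
$$W_j(q)=\min\{W_{j-1}(q),\ W_{j-1}(q-p_j)+b_j\}.$$
Here $W_0(0)=0$, while the other entries of $W_0$ and all entries with a negative argument are $+\infty$. With each finite entry, store a back pointer and the profit $F$ of the subset it represents.

**Step 3** (Output) Among the feasible vectors $x^{(q)}$, return one that maximizes $F$. If there is none, report that the instance is infeasible.

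**Theorem 1** *The algorithms $R_\varepsilon$ form an FPTAS for K-Left-Small-Gaps with time and space $O(nP_L+n^2/\varepsilon)$.*

**Proof.** For any packing $x$, we have $p(x)\le F(x)/\delta\le U/\delta$. Thus Step 2 finds the vector $y=x^{(p(x))}$, and $y$ is a packing because $G(y)\le G(x)$.

If $\delta=1$, then $F(y)=F(x)$. Step 3 therefore sees every profit attained by a packing, and it solves the problem exactly.

Otherwise, $U>4g$ and $n\delta=\varepsilon U/2\le\varepsilon K$. Choose $x$ with $F(x)=K$. Rounding loses less than $\delta$ per item, so
$$F(y)\ \ge\ \delta p(y)\ =\ \delta p(x)\ \ge\ K-n\delta\ \ge\ (1-\varepsilon)K\ \ge\ U/4\ >\ g.$$
Hence $y$ is feasible, and $F(y)\ge(1-\varepsilon)F^*$.

Since $U/\delta\le\max\{4g,\,2n/\varepsilon\}$, the table has $O(ng+n^2/\varepsilon)$ entries, each computed in constant time. The same bound covers sorting the items, marking $S$ in an array of length $g+1$, and Step 3. Finally, $g\le P_L$. $\square$

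**Remark.** Statement 2 of [3] also lists the time bound $O(t^2P_L+tP_L(n-t)^2/\varepsilon)$, where $t$, $1\le t\le n-1$, is the number of items with $a_j\le g$. Our algorithm attains it too. Replace $\delta$ by $\max\{\delta,1\}$, which leaves the proof valid, and process these $t$ items first in Step 2. Their rows can be cut off at $q=tg$. The other rows have $O((n-t)(g+n/\varepsilon))$ entries in total, and $n\le2t(n-t)$.

### 3.2 The interval partitioning scheme

In [3], the theorem is stated for a particular family $\{H_\varepsilon\}$. For completeness, we show that comparison with $K$ also proves this formulation, with no need to keep the exchanged solutions out of the gaps. Neither Section 2 nor the restriction $\varepsilon\le1/2$ is used here.

Let $e_j$ be the $j$-th unit vector. Algorithm $H_\varepsilon$ starts from $X_0=\{0\}$. In iteration $j$, it forms the set $Z_j$ of packings among the vectors $x$ and $x+e_j$, $x\in X_{j-1}$. For $j<n$, it puts $\delta_j=(\varepsilon/n)\max_{x\in Z_j}F(x)$ and divides $Z_j$ into classes. Vectors with $F\le g$ are grouped by the value of $F$, and the others are grouped separately by $\lfloor F/\delta_j\rfloor$. The set $X_j$ consists of one lightest vector from each class. The output is a best feasible vector of $Z_n$.

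**Statement 1** *The algorithms $H_\varepsilon$ also form an FPTAS for K-Left-Small-Gaps with time and space $O(nP_L+n^2/\varepsilon)$.*

**Proof.** Take any packing. For $j=1,\dots,n-1$, replace its current first $j$ coordinates by the representative of their class. The weight never grows, and each replacement loses at most $\delta_j\le\varepsilon K/n$ in profit. The result lies in $Z_n$.

If no $Z_j$ contains a profit above $g$, all replacements preserve the profit, and $H_\varepsilon$ is exact. Otherwise, $Z_n$ contains a profit above $g$, because no class straddles $g$ and $X_j\subseteq Z_{j+1}$. A most profitable vector of $Z_n$ is then feasible, and by the first paragraph its profit is at least $(1-\varepsilon)K$.

Each iteration has at most $g+2+n/\varepsilon$ classes. Keeping them in arrays, with back pointers for the vectors, gives the stated bounds. $\square$

## 4 Conclusions and extensions

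The classic knapsack scheme becomes an FPTAS for K-Left-Small-Gaps once its scaling is switched off for $U\le4g$ and its last table row is filtered. The same test allows any other knapsack algorithm to be used with at most one call, whereas the approximation reduction in [3, Section 3.1] makes up to $tP_L+1$ calls.

**Proposition 2** *A $\Delta$-approximation algorithm with running time $T$ for the knapsack problem without gaps yields one with running time $O(T+n\log n+nP_L)$ for K-Left-Small-Gaps.*

**Proof.** If $U\le4g$, solve the problem exactly as in Theorem 1. Otherwise, the proof of Proposition 1 supplies a packing of profit at least $U/2>g$. The better of this packing and the output of the given algorithm has profit above $g$ and at least $\Delta K$. $\square$

For example, Chen, Lian, Mao and Zhang [1, Theorem 1] give a knapsack FPTAS with running time $\widetilde O(n+1/\varepsilon^2)$, where $\widetilde O$ hides polylogarithmic factors. It follows that K-Left-Small-Gaps has an FPTAS with running time $O(nP_L)+\widetilde O(n+1/\varepsilon^2)$.

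It is asked in [3] whether an FPTAS exists for the problem K-Small-Gaps, in which only $|S|\le P_L$ is assumed. A separate argument answers this question, though with a larger running time than in Theorem 1. It combines standard geometric trimming (see Woeginger [9]) with the fact that $|S|+1$ distinct values cannot all be forbidden. The latter idea is familiar from path problems with forbidden labels; cf. Kawase, Kobayashi and Yamaguchi [5].

**Proposition 3** *The problem K-Small-Gaps has an FPTAS.*

**Proof.** Put $m=|S|$ and $\rho=1+\varepsilon/n$. Form the sets $Z_j$ as in Section 3.2, but obtain $X_j$ as follows. First keep one lightest vector of each profit. Then, in each of the profit ranges $\{0\}$ and $[\rho^i,\rho^{i+1})$, $i\ge0$, keep the $m+1$ lightest remaining vectors, or all of them if there are fewer. Return a best feasible vector of $Z_n$. Only $O((n/\varepsilon)\log(2+\sum_j a_j))$ ranges are occupied, so the time is polynomial in $L$ and $1/\varepsilon$.

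Suppose that $x+u$ is feasible, where $x\in Z_j$ and $u$ uses only items after $j$. We claim that some $x'\in X_j$ makes $x'+u$ feasible with $F(x'+u)\ge F(x+u)/\rho$. By passing to a lightest vector of the same profit, we may assume that $x$ survives the first selection. If it also survives the second, take $x'=x$. Otherwise, its range contains $m+1$ vectors of $X_j$ that have distinct profits and are no heavier than $x$. Adding $u$ to them gives $m+1$ packings with distinct profits, all at least $F(x+u)/\rho$. One of these profits is not in $S$, which proves the claim.

Start from an optimal solution and apply the claim for $j=1,\dots,n-1$. This gives a feasible vector of $Z_n$ with profit at least $\rho^{-n}F^*\ge e^{-\varepsilon}F^*\ge(1-\varepsilon)F^*$. $\square$

We do not know whether the running time $O(nP_L+n^2/\varepsilon)$ can be achieved for K-Small-Gaps.
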